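# On Contextual Bandits with Knapsacks in the Small Overdraft Regime: Matching a Clairvoyant over Announced Seasons

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal–dual methods for contextual bandits with knapsacks (CBwK) depend on controlling the *overdraft*, the largest amount by which consumption exceeds its allowance on a window of rounds. We bound it by comparison with a clairvoyant, without assuming strict feasibility.

There are $K$ resources and $T$ rounds, split into $S$ seasons whose starts are announced. Contexts are independent, with one unknown distribution per season. Rewards and costs are estimated by optimistic oracles with cumulative errors $U_r$ and $U_c$. Suppose some plan that sees all contexts in advance keeps its expected queues at most $q\ge1$. Given $q$, our algorithm earns the expected reward of the best such plan, less $U_r+4$. With high probability its overdraft is $\tilde O(K^{7/2}q\sqrt S)+U_c$. Thus, for i.i.d. contexts, fixed $K$ and known costs, a polylogarithmic factor in overdraft compensates for clairvoyance on every instance.

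The order $q\sqrt S$ is necessary with two resources whenever $3\le S\le T/q$, and a polynomial dependence on $K$ is necessary even for $S=1$.

## 1 Introduction

In CBwK, a learner sees a context, chooses an action, collects a reward and spends $K$ resources. A budget $B$ over $T$ rounds gives an allowance of $b=B/T$ per round. Virtual queues record how far spending has run ahead of this allowance. Their peak is the reserve that an operator must hold, and under a hard budget it controls how early the interaction ends.

Guo & Liu (2025) build their algorithm AUPD around such queues. For i.i.d. contexts they bound the queues by $\tilde O(\sqrt T/\delta)$ when some policy has a feasibility margin $\delta b$, and by $O(\sqrt b\,T^{3/4})$ otherwise. They seek one algorithm that is optimal whether or not a margin exists.

A margin, however, says little about the overdraft that an instance needs. Some instances have no margin and need no overdraft, yet AUPD accumulates $\Omega(\sqrt T)$ on them (Remark 2). Moreover, when demand changes over time, some periods may admit no feasible policy at all. We therefore ask:

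*If a clairvoyant can earn a given reward with overdraft $q$, how much overdraft does a learner need to earn the same reward?*

For fixed $K$ and announced seasons, we answer this up to logarithmic factors and the errors of the oracles.

**Algorithm:** The Rotating-Basis Primal–Dual algorithm (RBPD) keeps two virtual queues. Within a season, a fast queue is penalized by a hyperbolic-cosine Lyapunov function whose axes are learned from the algorithm's own past prices. A slow queue carries debt from one season to the next. No context distribution is estimated.

**Theoretical Results:** (i) RBPD matches every clairvoyant plan with expected queues at most $q$, up to $U_r+4$ in reward, using overdraft $\tilde O(K^{7/2}q\sqrt S)+U_c$. No constant depends on the instance. (ii) For $3\le S\le T/q$, no learner can guarantee overdraft $o(q\sqrt S)$. Even for $S=q=1$, overdraft $\Omega(\sqrt{K/\log K})$ can be necessary. (iii) For feasible i.i.d. CBwK with a hard budget, fixed $K$ and $\tilde O(\sqrt T)$ oracle errors, the regret is $\tilde O((1+\nu^*/b)\sqrt T)$, where $\nu^*$ is the optimal fluid reward per round. This removes both $T^{3/4}$ and $1/\delta$ from the guarantees of Guo & Liu.

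| Algorithm | Contexts | Benchmark | Reward loss before stopping | Virtual queue | Margin |
|---|---|---|---|---|---|
| AUPD | i.i.d. | fluid optimum | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T/\delta)$ | required |
| AUPD | i.i.d. | fluid optimum | $\tilde O(\sqrt T)$ | $O(\sqrt b\,T^{3/4})$ | none |
| RBPD | $S$ announced seasons | clairvoyant with queues $q$ | $U_r+4$ | $\tilde O(q\sqrt S)$ | none |
| Any learner | $3\le S\le T/q$ seasons | clairvoyant with queues $q$ | any | $\Omega(q\sqrt S)$ | none |

Table 1: Bounds for fixed $K\ge2$. True overdraft exceeds the virtual queue by at most $U_c$.

### Related Work

**CBwK and strict feasibility.** Badanidiyuru et al. (2014), Agrawal & Devanur (2016) and Han et al. (2023) assume a null action. Chzhen et al. (2023) reach budgets near $\sqrt T$ under strict feasibility. Yu et al. (2026) obtain $\tilde O(\sqrt T)$ regret and violation without Slater's condition in online convex optimization with stochastic constraints. Sarkar & Sinha (2026) treat adversarial contexts through regression. These guarantees do not adapt to the overdraft that the instance needs.

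**Reward–backlog tradeoffs.** In stationary systems with known functions, a loss of $\epsilon$ per round costs a backlog of about $\epsilon^{-1/2}$ in curved problems and $\log(1/\epsilon)$ in nondegenerate piecewise-linear ones (Berry & Gallager, 2002; Neely, 2007). Huang et al. (2014) learn the Lagrange multiplier and obtain $\log^2(1/\epsilon)$, under assumptions that include slack and a unique multiplier. Liu et al. (2025) study minimax finite-time backlog. We assume none of these structures, and our comparison holds instance by instance.

**Lookahead and non-stationary inputs.** Spencer et al. (2014) show that lookahead removes a logarithmic divergence of delay in a single admission-control queue. Neely (2010) and Liang & Modiano (2018) compete on arbitrary inputs with benchmarks that are feasible on short windows. Our benchmark may look ahead over the whole horizon.

**Borrowed techniques.** The decision rule is a form of drift-plus-penalty (Neely, 2010). Centering at a learned multiplier follows Huang et al. (2014). Replacing Slater's drift by an exponential potential with a leak is related to Yu et al. (2026). Bansal et al. (2020) use a hyperbolic-cosine potential in the eigenbasis of the input covariance for vector balancing. Counting phases by determinant doubling is as in Abbasi-Yadkori et al. (2011). To our knowledge, Lemmas 1 and 2 and the choice of basis from past prices are new.

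## 2 Contextual Bandits with Knapsacks over Seasons

The context set $\mathcal X$ is countable and the action set $\mathcal A$ is finite. Mean rewards and costs are $r(x,a)\in[0,1]$ and $c(x,a)\in[0,1]^K$. In round $t$ the learner sees $x_t$, plays $a_t$ and receives noisy feedback on that action. We take $T\ge2$ and $b\in(0,1]$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $c-b\mathbf 1$ is called the *net cost*.

**Assumption 1** *The rounds are split into $S$ fixed consecutive intervals, called seasons. In season $s$, each context is drawn from a distribution $P_s$, independently of the past. The learner knows $S$ and is told when a season starts. It knows neither the distributions nor the lengths.*

The case $S=1$ is the usual i.i.d. model. The case $S=T$ contains every fixed context sequence.

**Overdraft:** An action sequence defines queues
$$Q_1=0,\qquad Q_{t+1}=[Q_t+c(x_t,a_t)-b\mathbf 1]^+ . \tag{1}$$
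Its overdraft is $\max_{t\le T+1}\|Q_t\|_\infty$. This equals the largest total net cost of one resource on one, possibly empty, window of rounds.

**Benchmark:** A *$q$-plan* is a possibly randomized action sequence $(a_t^\circ)$ whose queues satisfy $\mathbb E\|Q^\circ_t\|_\infty\le q$ for every $t\le T+1$. It may depend on $r$, $c$ and all of $x_1,\dots,x_T$. Define
$$\mathrm{OPT}(q)=\sup_{q\text{-plans}}\ \mathbb E\sum_{t=1}^T r(x_t,a_t^\circ).$$

**Learning Oracles:** Before round $t$, oracles use past feedback to produce estimates $\hat r_t(x,a)\in[0,1]$ and $\check c_t(x,a)\in[0,1]^K$.

**Assumption 2** *With probability at least $1-T^{-2}$, the following event $\mathcal E$ holds. In every round $\hat r_t\ge r$ and $\check c_t\le c$, and over the rounds played*
$$\sum_t(\hat r_t-r)(x_t,a_t)\le U_r,\qquad \sum_t(c-\check c_t)(x_t,a_t)\le U_c\mathbf 1 .$$

The oracle assumption of Guo & Liu implies this with $U_r,U_c=\tilde O(\sqrt T)$. If costs are known, or revealed with the context, then $U_c=0$.

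## 3 Rotating-Basis Primal–Dual Algorithm

Given $q\ge1$, set
$$\Lambda=5\ln(2KT),\qquad \eta=\frac1{2^{18}qK^2\Lambda},\qquad \omega=\frac1{(KT)^2},$$
$$L=\frac{64K^{3/2}\Lambda^2}{\eta},\qquad W=2L\Lambda,\qquad \beta=\frac1{5W\sqrt S}.$$
The algorithm maintains a positive definite matrix $A=\sum_i d_i^2e_ie_i^\top$, with orthonormal $e_i$ and $d_i>0$. Its two Lyapunov functions are
$$\Psi(z)=\frac\omega\eta\sum_{i=1}^K\big(\cosh(\eta\langle e_i,z\rangle)-1\big),\qquad \Phi(Z)=\frac1{KT}\sum_{k=1}^Ke^{\beta Z^{(k)}}.$$

It has three components.

- **Booking and leaking.** The algorithm books a vector $g_t$ that is at least the estimated net cost. It may keep a part $\phi_t$ of this vector out of the fast queue $z$. The permitted leak decays as $1/t$.
- **Centering and rotation.** The fast price is a weighted average $\mu$ of past fast prices plus the correction $\nabla\Psi(z)$. When the corrections accumulate along an axis, $A$ is enlarged and the axes are recomputed.
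- **Pacing across seasons.** The slow queue $Z$ receives everything booked in a season, including the leaks. It sets a base price $u$ for the next season.

---

**Algorithm 1: RBPD**

1. **Initialization:** $Z=0$.
2. **At the start of each season:** set $u=\nabla\Phi(Z)$, $z=\mu=0$ and $A=(T\omega)^2I$. Open a phase.
3. **For** $t=1,2,\dots$, counted from the start of the season:
   - **Decision.** Let $y_t=\nabla\Psi(z)$. Choose $(a_t,g_t,\phi_t)$ to maximize
   $$\hat r_t(x_t,a)-\langle u,g\rangle-\langle\mu,g-\phi\rangle-\Psi(z+g-\phi) \tag{2}$$
   subject to $\check c_t(x_t,a)-b\mathbf 1\le g\le\mathbf 1$ and $\|\phi\|\le 2L/t$.
   - **Feedback.** Play $a_t$ and update the oracles.
   - **Fast update.** Set $z\leftarrow z+g_t-\phi_t$ and $\mu\leftarrow\mu+2y_t/(t+1)$. Halt if $\eta|\langle e_i,z\rangle|>\Lambda$ for some $i$.
   - **Rotation.** Suppose $\sum_j|\langle e_i,y_j\rangle|\ge d_i$ for some $i$, where $j$ runs over the current phase. Fix such an $i$ and let $w=\sum_j\operatorname{sign}(\langle e_i,y_j\rangle)\,y_j$. Set $A\leftarrow A+ww^\top$ and $z\leftarrow0$, and open a new phase.
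4. **At the end of the season:** set $Z\leftarrow[Z+\sum_tg_t-(W/\sqrt S)\mathbf 1]^+$. Halt if $\beta\|Z\|_\infty>\Lambda$.

---

For each action, (2) is a concave maximization in $2K$ variables. No reward is counted after a halt.

## 4 Main Results

**Theorem 1** *Let Assumptions 1 and 2 hold, let $q\ge1$, and suppose that a $q$-plan exists. Then the expected reward of RBPD is at least*
$$\mathrm{OPT}(q)-U_r-4 .$$
*With probability at least $1-2T^{-2}$, RBPD plays all $T$ rounds and has overdraft at most*
$$6\Lambda W\sqrt S+U_c=O\big(q\sqrt S\,K^{7/2}\log^5(KT)\big)+U_c .$$

The lower bounds below apply to learners that know $r$ and $c$ and play all $T$ rounds. They do not depend on any reward requirement.

**Theorem 2** *(i) Let $K=2$, let $q\ge1$ be an integer, and let $3\le S\le T/q$. For every learner there is an instance satisfying Assumption 1 that has a $q$-plan and on which $\mathbb E\|Q_{T+1}\|_\infty\ge q\sqrt S/50$.*

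*(ii) For all large $K$ there is an i.i.d. instance with $T=\Theta(K/\log K)$ that has a $1$-plan and on which every learner has overdraft $\Omega(\sqrt{K/\log K})$ with probability at least $3/4$. This holds even if the context distribution is known.*

For the hard-budget problem, let $\nu^*$ be the largest mean reward of a static randomized policy with mean cost at most $b\mathbf 1$. As in Guo & Liu, play stops when $\sum_tc^{(k)}(x_t,a_t)$ reaches $B=bT$ for some $k$, and regret is measured against $T\nu^*$.

**Corollary 1** *Let $S=1$ and $B\ge1$, let Assumptions 1 and 2 hold, and suppose that such a static policy exists. With $q=2\sqrt{KB}$, RBPD has regret*
$$\tilde O\Big(1+U_r+\frac{\nu^*}{b}\big(K^4\sqrt B+U_c\big)\Big).$$

**Remark 1** For fixed $K\ge2$, known costs and $3\le S\le T/q$, Theorems 1 and 2 identify the optimal worst-case overdraft as $\tilde\Theta(q\sqrt S)$. Restarting a stationary method in every season would guarantee only $\tilde O(qS)$.

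**Remark 2** Every online policy is a plan. For $S=1$, RBPD therefore matches any policy tailored to the instance, up to the factor and additive terms in Theorem 1. AUPD does not. Appendix C gives an instance with exact oracles on which AUPD has overdraft at least $\sqrt T/16$ for every value of its parameter $V>0$. On that instance RBPD earns at least $T-5$ in expectation, with overdraft $O(\log^5T)$ with high probability.

## 5 Theoretical Analysis

We analyze the run in which $\hat r_t$ is replaced by $\max(\hat r_t,r)$ and $\check c_t$ by $\min(\check c_t,c)$. It is always optimistic, and it coincides with the real run on $\mathcal E$. We write $\hat r_t$ for $\hat r_t(x_t,a_t)$. All sums over the learner's rounds stop at a halt.

Fix a $q$-plan and put $g^\circ_t=Q^\circ_{t+1}-Q^\circ_t$. By (1),
$$c(x_t,a^\circ_t)-b\mathbf 1\le g^\circ_t\le\mathbf 1 .$$
Let $\bar r_s$ and $\bar g_s$ be the averages of $\mathbb E\,r(x_t,a_t^\circ)$ and $\mathbb E g_t^\circ$ over season $s$. Put $\bar q=\sqrt Kq$, so that $\mathbb E\|Q_t^\circ\|\le\bar q$ and $\sqrt K\le\bar q$.

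### 5.1 A Substitute for Strict Feasibility

Fix a season $s$ of length $n$ and a deterministic vector $u$. Let $v=\bar r_s-\langle u,\bar g_s\rangle$. For $\lambda\in\mathbb R^K$ and $x\sim P_s$, define
$$f(x,\lambda)=\max_{a,\ c(x,a)-b\mathbf 1\le g\le\mathbf 1}\big[r(x,a)-\langle u+\lambda,g\rangle\big],\qquad G(\lambda)=\mathbb Ef(x,\lambda)-v+\frac{4\bar q}n\|\lambda\| .$$

**Lemma 1** *For all $\lambda,\lambda'\in\mathbb R^K$, we have $G(\lambda)\ge2\bar q\|\lambda\|/n$ and*
$$\operatorname{Var}\big(f(x,\lambda)-f(x,\lambda')\big)\le576\,\bar q\,\|\lambda-\lambda'\|\,\big(G(\lambda)+G(\lambda')\big).$$

The existence of a $q$-plan thus forces the noise to be small wherever the dual function is flat near its minimum. The next lemma turns this into policies that need no lookahead.

A *rule* is a randomized map from a context $x$ to a triple $(a,g,\phi)$ with $c(x,a)-b\mathbf 1\le g\le\mathbf 1$ and $\|\phi\|\le4\bar q/n$. Its *payoff* is $\rho=r(x,a)-\langle u,g\rangle$ and its *increment* is $\xi=g-\phi$.

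**Lemma 2** *Let $n\ge4q$. There are a point $\lambda^\circ$ and a seminorm $h\le2\sqrt K\|\cdot\|$ with the following property. For every $\lambda$, some rule satisfies*
$$\mathbb E[\rho-\langle\lambda,\xi\rangle]\ge v+\tfrac12h(\lambda-\lambda^\circ),\qquad \mathbb E\langle w,\xi\rangle^2\le2^{10}\bar q\,\|w\|\,h(w)\quad\text{for all }w .$$

The seminorm acts as a margin that depends on the direction. It may be tiny in some directions, but then so is the noise.

### 5.2 Reward Within a Season

Count rounds from the start of the season. Let $z_t$, $\mu_t$ and $e_{t,i}$ be the values used in (2), and put
$$\lambda_t=\mu_t+y_t,\quad \xi_t=g_t-\phi_t,\quad \alpha_t=L/t,\quad \omega_{t,i}=\omega\cosh(\eta\langle e_{t,i},z_t\rangle).$$
Let $\Delta_t=\Psi(z_t+\xi_t)-\Psi(z_t)$, computed in the basis of round $t$. Over a phase, the $\Delta_t$ add up to the final value of $\Psi$, which is nonnegative.

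The algorithm knows neither $h$ nor $\lambda^\circ$. Its center and axes nevertheless suit all choices of them at once.

**Lemma 3** *Let $h\le2\sqrt K\|\cdot\|$ be any seminorm and $\lambda^\circ$ any point. With sums over one season, let $H=\sum_th(\lambda_t-\lambda^\circ)$ and $P=\sum_t\alpha_t\|\lambda_t\|$. On every sample path:*

*(a) $\xi_t=\lambda_t=0$ for $t\le L/\sqrt K$, and $\|\xi_t\|\le3\sqrt K$ for all $t$.*

*(b) There are at most $4K\Lambda$ phases. On every window, $\|\sum\xi_t\|\le L/4$ and $\|\sum g_t\|\le W$.*

*(c) $\sum_th(y_t)\le3H$, $\ \sum_t\alpha_t\|y_t\|\le3P$, and $\sum_t\langle\mu_t,\xi_t\rangle\ge-P/2$.*

*(d) $\sum_t\sum_i\omega_{t,i}h(e_{t,i})\le20K^{3/2}\Lambda\,(3H+2/T)$.*

Part (d) lets the gain in Lemma 2 pay for the second-order Lyapunov drift, leaving almost no loss.

**Lemma 4** *Conditionally on any history in which season $s$ starts with base price $u_s$,*
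$$\mathbb E\sum_{t\text{ in season }s}\big[\hat r_t-\bar r_s-\langle u_s,g_t-\bar g_s\rangle-\Delta_t\big]\ge-\frac1T .$$

### 5.3 Debt Across Seasons

The error in Lemma 4 does not grow with $u_s$. This allows the slow queue to treat a whole season as a single step of size $W$.

Let $s(t)$ be the season of round $t$, and let $m$ be the last season started. Let $Z_s$ be the slow queue at the start of season $s$. Define $Z_{m+1}$ by step 4, using the rounds actually played.

**Lemma 5** *On every sample path, $\ \sum_t\langle u_{s(t)},g_t-\bar g_{s(t)}\rangle\ge\frac12\Phi(Z_{m+1})-2$.*

**Proving Theorem 1:** Sum Lemma 4 over the at most $T$ seasons and apply Lemma 5:
$$\mathbb E\sum_t(\hat r_t-\bar r_{s(t)})\ \ge\ \mathbb E\Big[\sum_t\Delta_t+\tfrac12\Phi(Z_{m+1})\Big]-3. \tag{3}$$
Both terms in the bracket are nonnegative. Since $e^\Lambda=(2KT)^5$, either kind of halt makes the bracket at least $15T^3$. The left side is at most $T$, so a halt has probability at most $(T+3)/(15T^3)\le T^{-2}$.

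Let $R^\circ$ be the expected reward of the plan. Then (3) gives $\mathbb E\sum_t\hat r_t\ge R^\circ-3-1/T$. On $\mathcal E$, the real run earns at least $\sum_t\hat r_t-U_r$. Discarding the complement of $\mathcal E$ costs at most $1/T$. The expected reward is therefore at least $R^\circ-U_r-4$, and we take the supremum over plans.

For the overdraft, consider any window and any resource. By Lemma 3(b), the first and last seasons that meet the window each contribute at most $W$ to $\sum g_t$. Step 4 and its halting test bound the contribution of the seasons strictly between them by
$$\Lambda/\beta+W\sqrt S=(5\Lambda+1)W\sqrt S .$$
The total is at most $6\Lambda W\sqrt S$. On $\mathcal E$, the true net cost of the window exceeds $\sum g_t$ by at most $U_c$. ∎

The analysis uses only that the number of rounds is at most $T$. Theorem 1 therefore also applies to any fixed initial segment of the horizon.

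## 6 Conclusions

The overdraft that a learner needs is governed by the overdraft that a clairvoyant needs, with no role for a feasibility margin. For fixed $K\ge2$, known costs and $3\le S\le T/q$ announced seasons, the worst-case ratio between the two is $\tilde\Theta(\sqrt S)$. For i.i.d. contexts it is at most polylogarithmic.

Several questions remain. We do not handle unannounced changes of distribution. The optimal exponent of $K$ lies between $1/2$ and $7/2$. When costs are learned from noisy feedback, $U_c$ can dominate the bound. Our constants are large and were not chosen for practical use.

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

For any prices $\theta_t\in\mathbb R^K$, even ones that depend on the future,
$$r(x_t,a_t^\circ)-\langle u,g_t^\circ\rangle\le f(x_t,\theta_t)+\langle\theta_t,Q^\circ_{t+1}-Q^\circ_t\rangle. \tag{4}$$
Summed over the season, the left side has mean $nv$. Taking $\theta_t\equiv\lambda$ gives $nv\le n\,\mathbb Ef(x,\lambda)+2\bar q\|\lambda\|$, which is the first claim.

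For the second claim, let $d=\|\lambda-\lambda'\|>0$, $Y=f(x,\lambda)-f(x,\lambda')$ and $\sigma^2=\operatorname{Var}Y$. Then $|Y|\le\sqrt Kd\le\bar qd$. Put
$$M=\big\lfloor n\sigma^2/(24\bar qd)^2\big\rfloor\le n .$$
If $M=0$, then $\sigma^2\le576\,\bar qd\cdot\bar qd/n$. The first claim gives $\bar qd/n\le G(\lambda)+G(\lambda')$, and we are done.

Otherwise, split the season into $M$ fixed blocks, each of length at least $n/(2M)$. A block of length $l$ has $l\sigma^2\ge288(\bar qd)^2$. Let $X$ be the sum of the $Y_t$ over this block, and let $\tilde X=X-\mathbb EX$. Then
$$\mathbb E\tilde X^2=l\sigma^2,\qquad \mathbb E\tilde X^4\le3l^2\sigma^4+4(\bar qd)^2l\sigma^2\le4l^2\sigma^4 .$$
Hölder's inequality gives $\mathbb E|\tilde X|\ge(\mathbb E\tilde X^2)^{3/2}/(\mathbb E\tilde X^4)^{1/2}\ge\sigma\sqrt l/2$. Hence $\mathbb E|X|\ge\frac12\mathbb E|\tilde X|\ge4\bar qd$.

On each block, let $\theta_t$ be whichever of $\lambda,\lambda'$ has the smaller block sum of $f$. Since $\min(p,p')=\frac12(p+p'-|p-p'|)$,
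$$\mathbb E\sum_tf(x_t,\theta_t)\le\frac n2\,\mathbb E\big[f(x,\lambda)+f(x,\lambda')\big]-2M\bar qd .$$
The price changes only at the fixed block boundaries, and by at most $d$ each time. Summation by parts therefore bounds the expected sum of the last term of (4) by $M\bar qd+2\bar q(\|\lambda\|+\|\lambda'\|)$. Combining these bounds,
$$\frac n2\big(G(\lambda)+G(\lambda')\big)\ge M\bar qd\ge\frac{n\sigma^2}{2\cdot576\,\bar qd}.\qquad∎$$

### A.2 Proof of Lemma 2

Since $n\ge4q$, every increment has $\|\xi\|\le2\sqrt K\le2\bar q$. The maximum of $\rho-\langle\lambda,\xi\rangle$ at context $x$ is
$$\tilde f(x,\lambda)=f(x,\lambda)+4\bar q\|\lambda\|/n .$$
Thus $G=\mathbb E\tilde f-v$ is convex and $2\sqrt K$-Lipschitz. By Lemma 1 it has a minimizer $\lambda^\circ$, with $\ell=G(\lambda^\circ)\ge0$. Define
$$h(w)=\inf\big\{\theta\,(G(\lambda)+G(\lambda')):\ \theta>0,\ \theta(\lambda-\lambda')=w\big\}.$$
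This function is nonnegative, symmetric and positively homogeneous. It is subadditive because $G$ is convex. Taking $\lambda'=\lambda^\circ$ and $\theta\to0$ gives $h(w)\le2\sqrt K\|w\|$.

*Step 1: balanced rules have small noise.* Call a rule *balanced* if $\mathbb E\xi=0$ and $\mathbb E\rho\ge v$. For such a rule, let
$$\Gamma_\lambda=\tilde f(x,\lambda)-\rho+\langle\lambda,\xi\rangle .$$
Then $\Gamma_\lambda\ge0$ and $\mathbb E\Gamma_\lambda\le G(\lambda)$. With $d=\|\lambda-\lambda'\|$, the quantity $|\Gamma_\lambda-\Gamma_{\lambda'}|$ is at most $4\bar qd$ and also at most $\Gamma_\lambda+\Gamma_{\lambda'}$. Its second moment is therefore at most $4\bar qd\,(G(\lambda)+G(\lambda'))$. Now
$$\langle\lambda-\lambda',\xi\rangle=(\Gamma_\lambda-\Gamma_{\lambda'})-\big(\tilde f(x,\lambda)-\tilde f(x,\lambda')\big),$$
and the left side has mean zero. Lemma 1 and the triangle inequality for standard deviations bound its second moment by $(2+24)^2\,\bar qd\,(G(\lambda)+G(\lambda'))$. Multiplying by $\theta^2$ and taking the infimum gives
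$$\mathbb E\langle w,\xi\rangle^2\le676\,\bar q\,\|w\|\,h(w). \tag{5}$$

*Step 2: duality.* The set of pairs $(\mathbb E\rho,\mathbb E\xi)$ attained by rules is convex and compact. Indeed, it is a continuous linear image of a countable product of uniformly bounded compact convex sets.

Let $\nu(p)$ be the largest mean payoff of a rule with $\mathbb E\xi=p$, or $-\infty$ if there is none. Then $\nu$ is closed and concave, and $G(\lambda)+v=\max_p[\nu(p)-\langle\lambda,p\rangle]$. By the Fenchel–Moreau theorem,
$$\nu(p)=v+\inf_\lambda\,[G(\lambda)+\langle\lambda,p\rangle]. \tag{6}$$
In particular, some balanced rule $\pi^0$ has mean payoff $\nu(0)=v+\ell$.

*Step 3: the rule for a given $\lambda$.* By the Hahn–Banach theorem, there is $p$ with $\langle p,\cdot\rangle\le h$ and $\langle p,\lambda^\circ-\lambda\rangle=h(\lambda-\lambda^\circ)$. Then $\langle p,\lambda''-\lambda'\rangle\le G(\lambda')+G(\lambda'')$ for all $\lambda',\lambda''$. By (6), this gives $\nu(p)+\nu(-p)\ge2v$.

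Let $\pi^\pm$ attain $\nu(\pm p)$. Their even mixture is balanced, so $\pi^+$ satisfies (5) with twice the constant. Also, (6) gives $\nu(-p)\le v+\ell-\langle\lambda^\circ,p\rangle$. Therefore
$$\nu(p)-\langle\lambda,p\rangle\ge v-\ell+h(\lambda-\lambda^\circ).$$
The even mixture of $\pi^+$ and $\pi^0$ has both required properties, since $\frac32\cdot676\le2^{10}$. ∎

### A.3 Proof of Lemma 3

**(a)** Suppose that $z_t=\mu_t=0$ and $t\le L/\sqrt K$. Then $\phi=g$ is allowed, and $\Psi\ge0$ vanishes only at $0$. Every maximizer of (2) therefore has $\xi_t=0$, and the first claim follows by induction. For larger $t$ we have $\|\xi_t\|\le\sqrt K+2L/t\le3\sqrt K$.

**(b)** At a rotation, $w^\top A^{-1}w\ge\langle e_i,w\rangle^2/d_i^2\ge1$, so $\det A$ at least doubles. In every round played, $\|y_t\|\le\omega\sqrt Ke^\Lambda$. The norms of the vectors $w$ thus sum to at most $T\omega\sqrt Ke^\Lambda$, and
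$$A\preceq(T\omega)^2(1+Ke^{2\Lambda})I .$$
The number of phases is at most $1+K\log_2(1+Ke^{2\Lambda})\le4K\Lambda$.

Within a phase, every initial sum of the $\xi_t$ has norm at most $\sqrt K\Lambda/\eta+3\sqrt K\le2\sqrt K\Lambda/\eta$. Initial sums over the season therefore have norm at most $L/8$, and window sums at most $L/4$. Adding the leaks gives
$$\Big\|\sum g_t\Big\|\le L/4+2L(1+\ln T)\le W .$$

**(c)** We have $y_1=\mu_1=0$. For $t\ge2$, the update of $\mu$ gives
$$\mu_t=\sum_{j<t}p_{jt}\lambda_j,\qquad p_{jt}=\frac{2j}{t(t-1)},\qquad \sum_{j<t}p_{jt}=1,\qquad \sum_{t>j}p_{jt}\le2 .$$
Since $y_t=\lambda_t-\mu_t$ and $\alpha_t$ decreases,
$$h(y_t)\le h(\lambda_t-\lambda^\circ)+\sum_{j<t}p_{jt}h(\lambda_j-\lambda^\circ),\qquad \alpha_t\|y_t\|\le\alpha_t\|\lambda_t\|+\sum_{j<t}p_{jt}\alpha_j\|\lambda_j\| .$$
Summing over $t$ proves the first two claims.

For the third, write $\sum_t\langle\mu_t,\xi_t\rangle=\sum_j\langle\lambda_j,\sum_{t>j}p_{jt}\xi_t\rangle$. The weights $p_{jt}$ decrease in $t$, starting from $2/(j+1)$. Abel summation and (b) bound the norm of the inner sum by $\frac2{j+1}\cdot\frac L4\le\alpha_j/2$.

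**(d)** Fix a phase and an index $i$. We have $d_i\ge T\omega$ and $\omega_{t,i}\le|\langle e_i,y_t\rangle|+\omega$. By the rotation test, the rounds before the last one contribute at most $2d_i$ to $\sum_t\omega_{t,i}$.

By (a) and $3\sqrt K\eta\le\ln2$, the weight $\omega_{t,i}$ at most doubles in one round. It equals $\omega$ in the first round of the phase. The last round therefore contributes at most $2(d_i+\omega)\le3d_i$. So the phase contributes at most $5\sum_id_ih(e_i)$ to the sum in (d).

Write $A=\sum_jw_jw_j^\top$. The list consists of the $K$ coordinate vectors scaled by $T\omega$, followed by the vectors from earlier rotations. From $Ae_i=d_i^2e_i$ we get $d_ie_i=\sum_j\langle w_j,e_i\rangle w_j/d_i$. Moreover,
$$\sum_i\langle w_j,e_i\rangle^2/d_i^2=w_j^\top A^{-1}w_j\le1 .$$
The triangle and Cauchy–Schwarz inequalities now give
$$\sum_id_ih(e_i)\le\sqrt K\sum_jh(w_j)\le\sqrt K\Big(2K^{3/2}T\omega+\sum_th(y_t)\Big)\le\sqrt K\,(2/T+3H).$$
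Multiplying by $5$ and by the number of phases proves (d). ∎

### A.4 Proof of Lemma 4

Condition on the history before the season, and apply Section 5.1 with $u=u_s$. The quantity to be bounded is $\mathbb E\sum_t[\hat r_t-\langle u,g_t\rangle-v-\Delta_t]$.

If $n\le L/\sqrt K$, then $z_t=\mu_t=0$ and $\Delta_t=0$ throughout. Optimism gives $\hat r_t-\langle u,g_t\rangle\ge f(x_t,0)$. Its conditional mean is $v+G(0)\ge v$, which proves the lemma in this case.

Otherwise $n\ge4q$, so Lemma 2 provides $h$ and $\lambda^\circ$. Let $\mathbb E_t$ denote expectation given the past before $x_t$. This past determines $\lambda_t$, the basis, and whether round $t$ is played.

Draw $(a,g,\phi)$ from the rule of Lemma 2 for $\lambda_t$. Add $\alpha_t\lambda_t/\|\lambda_t\|$ to $\phi$, or nothing if $\lambda_t=0$. The resulting triple is feasible in (2), because $\check c_t\le c$ and $4\bar q/n\le\alpha_t$. By Lemma 3(a), $\lambda_t\ne0$ implies $\alpha_t\le\sqrt K$. The increment $\xi'$ of the triple therefore has norm at most $3\sqrt K$.

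Along this increment each hyperbolic cosine at most doubles. Taylor's theorem gives
$$\Psi(z_t+\xi')-\Psi(z_t)\le\langle y_t,\xi'\rangle+\eta\sum_i\omega_{t,i}\langle e_{t,i},\xi'\rangle^2 .$$
We split $\xi'$ into the rule's increment and the added leak, using $(p+p')^2\le2p^2+2p'^2$. We also use $\max_i\omega_{t,i}\le\|y_t\|+\omega$. Since the algorithm maximizes (2) and the reward estimates are optimistic,
$$\begin{aligned}\mathbb E_t\big[\hat r_t-\langle u,g_t\rangle-\langle\mu_t,\xi_t\rangle-\Delta_t\big]\ \ge\ &v+\tfrac12h(\lambda_t-\lambda^\circ)+\alpha_t\|\lambda_t\|\\ &-2^{11}\eta\bar q\sum_i\omega_{t,i}h(e_{t,i})-2\eta\sqrt K\alpha_t\|y_t\|-2\eta K\omega .\end{aligned}$$

Sum over the rounds played and take expectations; all variables involved are bounded. Our choice of $\eta$ gives $2^{11}\eta\bar q\cdot20K^{3/2}\Lambda=5/32<1/6$. By Lemma 3(c) and (d), the quantity to be bounded is at least
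$$\mathbb E\Big[\frac H2+P-\frac{3H+2/T}6-6\eta\sqrt K\,P-2\eta KT\omega-\frac P2\Big]\ge-\frac1T.\qquad∎$$

### A.5 Proof of Lemma 5

Let $D_s$ be the sum of the $g_t$ in season $s$. By Lemma 3(b), every coordinate of $D_s-(W/\sqrt S)\mathbf 1$ has absolute value at most $2W$. Note that $2\beta W\le1$ and $W/\sqrt S=5\beta W^2$.

Using $e^{p^+}\le e^p+1$, and $e^p\le1+p+p^2$ for $|p|\le1$, we obtain
$$\Phi(Z_{s+1})-\Phi(Z_s)\le\langle u_s,D_s\rangle-5\beta W^2\|u_s\|_1+4\beta W^2\|u_s\|_1+\frac1T .$$
Since $\Phi(0)=1/T$ and $m\le T$, it follows that
$$\sum_{s\le m}\langle u_s,D_s\rangle\ge\Phi(Z_{m+1})-2+\beta W^2\sum_{s\le m}\|u_s\|_1. \tag{7}$$

Let $Y_s$ be the sum of $\bar g_{s(t)}$ over the rounds played in seasons $1,\dots,s$. For a completed season, $Y_s$ is the plan's expected queue at its end. For an interrupted season, it is a convex combination of two such vectors. Thus $Y_s\in[0,q]^K$.

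Put $u_{m+1}=\nabla\Phi(Z_{m+1})$. Since $\|Z_{s+1}-Z_s\|_\infty\le2W$, we have $\|u_{s+1}-u_s\|_1\le4\beta W\|u_s\|_1$. Summation by parts gives
$$\begin{aligned}\sum_t\langle u_{s(t)},\bar g_{s(t)}\rangle&=\langle u_{m+1},Y_m\rangle-\sum_{s\le m}\langle u_{s+1}-u_s,Y_s\rangle\\ &\le q\beta\,\Phi(Z_{m+1})+4q\beta W\sum_{s\le m}\|u_s\|_1 .\end{aligned}$$
Subtract this from (7), and use $q\beta\le1/2$ and $4q\le W$. ∎

## B Proof of Theorem 2

In both constructions all rewards are zero, $b=1/2$, and net costs lie in $[-1/2,1/2]^K$.

### B.1 Dependence on the Number of Seasons

Let $N=\lfloor(S-1)/2\rfloor\ge S/4$ and $\epsilon=1/(4\sqrt N)$. There is an idle context, at which every net cost is zero. The other contexts are the multiples $p$ of $\epsilon$ in $[-3/4,3/4]$. At context $p$, action $a\in\{-1,1\}$ has net cost
$$\frac a4(1-p,\,-1-p)+\frac\epsilon8(1,1).$$

Draw independent uniform signs $\chi_1,\dots,\chi_N$ and set $p_0=0$. The first $2N$ seasons have length $q$ and are grouped in pairs. Call pair $i$ *active* if $|p_{i-1}|\le1/2$.

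- In an active pair, set $p_i=p_{i-1}+\epsilon\chi_i$. Its two seasons have the constant contexts $p_{i-1}$ and $p_i$.
- In any other pair, set $p_i=p_{i-1}$ and make both seasons idle.

The remaining one or two seasons are idle. Each realization of the signs is an instance satisfying Assumption 1.

In an active pair, the clairvoyant plays $-\chi_i$ in the first season and $\chi_i$ in the second. The total net cost of the pair is zero. Its cumulative net cost thus stays in $[-q/2,q/2]^2$, so this is a $q$-plan.

Now let $X$ be a learner's cumulative net cost, and let $\theta(p)=\frac12(1+p,1-p)$. In every non-idle round, $\langle\theta(p),X\rangle$ increases by exactly $\epsilon/8$, whatever the action. When $p$ changes, this inner product changes by $\frac12\epsilon\chi_i(X^{(1)}-X^{(2)})$. That change has mean zero, because $\chi_i$ is independent of the learner's past.

By Kolmogorov's inequality, all pairs are active with probability at least $1-4N\epsilon^2=3/4$. At the end, $Q_{T+1}\ge X$, and $\theta(p_N)$ is a probability vector. Hence
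$$\mathbb E\|Q_{T+1}\|_\infty\ge\frac34N\cdot2q\cdot\frac\epsilon8=\frac{3q\sqrt N}{64}\ge\frac{q\sqrt S}{50}.$$
Some realization of the signs attains this bound. ∎

### B.2 Dependence on the Number of Resources

Let $k=\lfloor K/2\rfloor$, $T=\lfloor k/(120\ln k)\rfloor$ and $M=8T^2$. Contexts are uniform on $[M]$, and actions are pairs $(i,j)\in[M]^2$.

Take a family of vectors in $\{-1,1\}^k$, consisting of $v_{ij}$ for all $i,j$ and an additional $v'_{ii}$ for each $i$. For $i\ne j$, put $v'_{ij}=v_{ij}$. At context $x$, action $(i,j)$ has net cost $(v_{xj}-v'_{ix})/4$ on the first $k$ resources. It has the opposite net cost on the next $k$ resources, and zero on any remaining one.

The clairvoyant plays $(x_{t-1},x_{t+1})$, with $x_0=x_{T+1}=1$. Its costs telescope except where consecutive contexts coincide. Its overdraft is therefore at most
$$\tfrac12+\tfrac12\,\#\{1\le t<T:\ x_t=x_{t+1}\},$$
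which has mean at most $1$.

Call a sequence of contexts and actions *fresh* if each $x_t$ differs from all earlier contexts and from both entries of all earlier actions. Any learner's run is fresh with probability at least $1-3T^2/(2M)>3/4$.

In a fresh sequence, the $2T$ vectors used are different members of the family. Indeed, the contexts are distinct, so a repetition would require $(x_t,j_t)=(i_{t'},x_{t'})$ with $x_t\ne j_t$. This is impossible for $t=t'$, and it contradicts freshness for $t\ne t'$.

Now choose the family uniformly at random. For a fixed fresh sequence, the first $k$ coordinates of the total net cost are independent. Each is a quarter of a sum of $2T$ independent signs. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt T/4$ with probability at least $1/12$. All are smaller with probability at most $e^{-k/12}$.

For large $k$ there are at most $M^{3T}<e^{k/12}$ sequences. Some choice of the family therefore forces overdraft at least $\sqrt T/4$ on every fresh sequence. ∎

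## C Hard Budgets and Comparison with AUPD

**Proof of Corollary 1.** Under an optimal static policy, the costs of resource $k$ are i.i.d., with mean and variance at most $b$. Doob's inequality, applied to the centered time-reversed sums, gives $\mathbb E(Q_t^{(k)})^2\le4B$. This policy is thus a $q$-plan for $q=2\sqrt{KB}$.

Let $D=6\Lambda W+U_c$ and $n=\max\{0,\lceil T-D/b\rceil-1\}$. On $\mathcal E$, the overdraft bound shows that RBPD exhausts no resource in the first $n$ rounds. Apply the proof of Theorem 1, which counts reward only on $\mathcal E$, to those rounds. The expected reward is at least $n\nu^*-U_r-4$. The regret is therefore at most $U_r+5+\nu^*D/b$. ∎

**The instance in Remark 2.** With exact oracles, AUPD plays a maximizer of $Vr(x_t,a)-\langle Q_t,c(x_t,a)\rangle$. Take one context, $K=2$, $b=1/2$ and $\epsilon=1/(16\sqrt T)$. Action $0$ has reward $1-1/T$ and zero net cost. Actions $1$ and $2$ have reward $1$ and net costs
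$$(\epsilon+\tfrac14,\ \epsilon-\tfrac14)\quad\text{and}\quad(\epsilon-\tfrac14,\ \epsilon+\tfrac14).$$
The better of these two actions beats action $0$ by
$$V/T+\tfrac14\big|Q^{(1)}-Q^{(2)}\big|-\epsilon\big(Q^{(1)}+Q^{(2)}\big). \tag{8}$$

This is positive in the first round. Suppose that actions $1$ and $2$ have alternated for $t\le T$ rounds. Then the queues differ by at least $\frac14-\epsilon$ and sum to $\frac14+(2t-1)\epsilon$. So (8) exceeds
$$\tfrac1{16}-\tfrac\epsilon2-2T\epsilon^2>0,$$
and the alternation continues. At the end, the larger queue is at least $T\epsilon=\sqrt T/16$.

Always playing action $0$ is a $1$-plan with reward $T-1$. Theorem 1 with $q=S=1$ gives the stated guarantee for RBPD. ∎
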